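\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\descr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Aug}{Aug}

\title{Constrained $k$-Center Clustering in Near-Optimal Time,\\
with Disjoint or Acyclically Intersecting Cannot-Link Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Background knowledge in clustering is often given as must-link and cannot-link sets. For $k$-center with disjoint cannot-link sets, Guo, Jia, Liao, Lu and Xue obtained the best possible approximation ratio 2 in time $O(nk^3\log n)$. We achieve the same ratio in expected time $\Ot(nk)$ when distances are $O(\log n)$-bit numbers. This is optimal up to polylogarithmic factors, because $\Omega(nk)$ distance evaluations are needed even without constraints. For arbitrary real distances, we obtain ratio $2+\epsilon$ in time $\Ot(nk\log(1/\epsilon))$ and ratio 2 in time $\Ot(nk^{3/2})$. We also relax the disjointness assumption. If the cannot-link sets form an acyclic hypergraph with overlaps of size at most $q$, the ratio is $4q+2$, and the same runtimes hold with $n$ replaced by the total size of the sets. The output always satisfies every constraint and the stated ratio; only the runtime bounds are in expectation.
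\end{abstract}

\section{Introduction}

The $k$-center problem asks for $k$ centers that cover $n$ points of a metric space with the smallest radius. Its complexity is well understood. Ratio 2 is achievable~\cite{gonzalez,hs}, indeed in time $O(nk)$~\cite{gonzalez}. Any smaller ratio is $\mathcal{NP}$-hard~\cite{hn}, and any finite ratio requires $\Omega(nk)$ distance evaluations~\cite{bateni}.

Less is known when the input also contains must-link (ML) and cannot-link (CL) constraints~\cite{wagstaff}, which force certain points into the same cluster or into different clusters. Guo et al.~\cite{guo} proved that ML sets and disjoint CL sets cost nothing in the approximation ratio, but their runtime is cubic in $k$. We show that these constraints cost almost nothing in runtime either, and that a constant ratio persists when the CL sets intersect in a tree-like way.

\subsection{Problem Formulation}
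\label{subsec:problem}

Let $(P,d)$ be a metric space on $n$ points in which a distance is evaluated in unit time, and let $2\le k\le n$. Overlapping ML sets can be merged, so the ML sets and the remaining single points partition $P$. We call the parts \emph{atoms}; they are the ``big'' points of~\cite{guo}. In a feasible instance no CL set has two points in one atom, so we regard each CL set as a set of atoms. An atom that lies in no CL set is given a singleton CL set. Let $\cY=\{Y_1,\dots,Y_l\}$ be the resulting family, and put
\[
n_Y=\sum_{A\in Y}|A|,\qquad N=\sum_{Y\in\cY}n_Y .
\]
The notation $\Ot$ hides factors polylogarithmic in $N$.

A \emph{feasible clustering} is a map $\sigma:P\to P$ that takes at most $k$ values (the centers), is constant on each atom, and takes different values on different atoms of any one CL set. Its radius is $\max_p d(p,\sigma(p))$, and $r^*$ is the minimum radius. We assume that the instance is feasible. In particular, $|Y|\le k$ for all $Y\in\cY$.

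\begin{defn}\label{def:acyclic}
The ordered family $Y_1,\dots,Y_l$ is \emph{$q$-acyclic} if, for every $i\ge2$, the set $S_i=Y_i\cap(Y_1\cup\dots\cup Y_{i-1})$ has at most $q$ atoms and is contained in a single $Y_j$ with $j<i$.
\end{defn}

This is the running intersection property of acyclic hypergraphs~\cite{bfmy}, together with a bound on the overlaps. We take the order as part of the input. The case $q=0$ is that of disjoint CL sets, and then $N=n$. The case $q=1$ includes every forest of pairwise CL constraints on the atoms. More generally, it includes every family whose incidence graph between atoms and CL sets is a forest.

Intersections are measured after the ML sets are contracted, which is also the stage at which~\cite{guo} applies its algorithm for disjoint sets. This convention is necessary. Given a graph, take an ML set for each vertex, with one point for each incident edge, and a CL pair for each edge. The pairs are disjoint as sets of points, yet feasibility is equivalent to $k$-colorability.

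\subsection{Challenge}

The algorithm of~\cite{guo} grows a center set by exchanges, each of which adds more centers than it removes. A removed center may have served any of the CL sets, so all of them are examined again. One scan takes up to $nk$ distance evaluations, and the analysis allows $k$ scans. Faster matching routines alone therefore do not bring the bound below $nk^2$. To do better, an algorithm must find most exchanges after reading a small part of the input, and it must be able to stop while exchanges are still available.

There are two further difficulties. The usual search for $r^*$ lists all pairwise distances, which already takes $\Theta(n^2)$ time. Moreover, when CL sets intersect, their separate assignments may disagree on shared atoms. For unrestricted intersections this cannot be overcome unless $\mathcal{P}=\mathcal{NP}$, since feasibility is $\mathcal{NP}$-complete~\cite{dr}.

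\subsection{Other Related Work}

\descr{Constrained $k$-center.}
Davidson et al.~\cite{drs} treated $k=2$, and Brubach et al.~\cite{brubach} obtained ratio 2 for ML constraints alone. After~\cite{guo}, Jia et al.~\cite{jia} gave a local search 2-approximation for disjoint CL sets that takes $O(n^2k^{4.5})$ time per threshold. Both~\cite{guo} and~\cite{jia} study intersecting CL sets experimentally, without a guarantee. Disjoint CL sets also appear under the name chromatic clustering, for which Goyal and Jaiswal~\cite{gj} gave a $k$-center algorithm with runtime exponential in $k$. Li et al.~\cite{lyz} studied a variant that bounds cluster sizes from below instead of bounding the number of clusters.

\descr{Techniques that we borrow.}
Our exchange step is the \emph{reverse dominating set} (RDS) of~\cite{guo}, and Lems.~\ref{lem:sep} and~\ref{lem:aug} adapt lemmas of that paper. The notion of a \emph{dominating matching set} comes from~\cite{jia}, as does the step of opening unmatched points as centers, which is used there to start the local search. Sampling has been used to speed up greedy algorithms for submodular maximization~\cite{lazier} and for $k$-center with outliers~\cite{dyw}, and our potential function is that of the coupon collector. Shifting assignments along a connected graph of centers is familiar from capacitated $k$-center~\cite{ks}.

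\subsection{Results and Contribution}

Our main result is Thm.~\ref{thm:main}, and Tab.~\ref{tab:compare} compares it with earlier bounds. The contributions are as follows.
\begin{itemize}
\item We test a given radius at the expected cost of $O(\log k)$ scans of the input (Thm.~\ref{thm:test}). The new observation is a dichotomy. Either the unused centers suffice to finish at once, or the exchange given by a \emph{random} CL set is expected to use at least a $1/l$ fraction of them.
\item We make the assignments of $q$-acyclic CL sets agree while losing a factor of $2q+1$ (Thm.~\ref{thm:assign}). To our knowledge, this gives the first polynomial-time constant ratio for such intersecting sets when $k$ is part of the input.
\item We search for the radius without listing all distances. For disjoint CL sets and $O(\log n)$-bit distances, the ratio is then optimal unless $\mathcal{P}=\mathcal{NP}$, and the runtime is optimal up to polylogarithmic factors (Prop.~\ref{prop:lower}).
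\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Algorithms for ML/CL $k$-center. Our runtimes are in expectation.}
\label{tab:compare}
\begin{tabular}{lllll}
\toprule
Algorithm & CL sets & Distances & Ratio & Runtime\\
\midrule
Guo et al.~\cite{guo} & disjoint & real & $2$ & $O(nk^3\log n)$\\
Jia et al.~\cite{jia} & disjoint & real & $2$ & $O(n^2k^{4.5})$ per threshold\\
\midrule
Thm.~\ref{thm:main}(1) & disjoint & $O(\log n)$ bits & $2$ & $\Ot(nk)$\\
Thm.~\ref{thm:main}(2) & disjoint & real & $2+\epsilon$ & $\Ot(nk\log(1/\epsilon))$\\
Thm.~\ref{thm:main}(3) & disjoint & real & $2$ & $\Ot(nk^{3/2})$\\
Thm.~\ref{thm:main}(1) & $q$-acyclic & $O(\log n)$ bits & $4q+2$ & $\Ot(Nk)$\\
Thm.~\ref{thm:main}(3) & $q$-acyclic & real & $4q+2$ & $\Ot(Nk^{3/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm for a Given Threshold}
\label{sec:threshold}

In this section a threshold $\eta$ is given, and the CL sets may intersect arbitrarily. We either find at most $k$ centers that serve each CL set separately within distance $\eta$, or prove that $\eta$ is too small.

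We compare $\eta$ with $D^*$, the minimum over feasible clusterings of the largest cluster diameter. Note that $D^*$ is a value of $d$, possibly $0$. Fix a representative point $a(A)$ in each atom $A$, and define
\[
\delta(A,B)=\max_{p\in A}d(p,a(B)),\qquad \rho=\max_A\delta(A,A).
\]
Thus $\delta(A,B)$ is the radius needed to assign $A$ to the center $a(B)$. It is not symmetric, and it costs $|A|$ distance evaluations. We compute $\rho$ once, in time $O(n)$. Each atom lies inside one cluster, and a cluster of radius $r$ has diameter at most $2r$, so
\begin{equation}\label{eq:bounds}
\rho\le D^*\le 2r^*.
\end{equation}

\subsection{Deficiency and the Algorithm}

\begin{defn}\label{def:def}
For a CL set $Y$ and a set $C$ of atoms, the bipartite graph $G_\eta(Y,C)$ joins $A\in Y\setminus C$ to $B\in C\setminus Y$ iff $\delta(A,B)\le\eta$. The \emph{deficiency} $\df_\eta(Y,C)$ is the number of atoms of $Y\setminus C$ missed by a maximum matching of this graph. We write $\df_\eta(C)=\sum_{Y\in\cY}\df_\eta(Y,C)$. The set $C$ is an \emph{$\eta$-cover} if $\eta\ge\rho$, $|C|\le k$ and $\df_\eta(C)=0$.
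\end{defn}

In the language of~\cite{jia}, an $\eta$-cover is a dominating matching set of size at most $k$. Deficiencies are nonincreasing in $\eta$. The next notion certifies that $\eta$ is too small.

\begin{defn}\label{def:sep}
A set $C$ of atoms is \emph{$\eta$-separated} if any two distinct $A,B\in C$ lie in a common CL set or satisfy $\max\{\delta(A,B),\delta(B,A)\}>\eta$.
\end{defn}

The algorithm uses two operations.

\descr{Augmentation.} Take a maximum matching of $G_\eta(Y,C)$. Let $Y'\subseteq Y\setminus C$ and $C'\subseteq C\setminus Y$ consist of the vertices reachable by alternating paths from the unmatched atoms of $Y\setminus C$, including those atoms. Put $\Aug_\eta(Y,C)=(C\setminus C')\cup Y'$. This is the RDS exchange of~\cite{guo}.

\descr{Completion.} Take a maximum matching $M_Y$ of $G_\eta(Y,C)$ for every $Y\in\cY$. The \emph{completion} of $C$ at $\eta$ is obtained by adding to $C$, for every $Y$, the atoms of $Y\setminus C$ missed by $M_Y$.

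\medskip
Augmentation looks at one CL set, while completion looks at all $l$ of them. Alg.~\ref{alg:test} attempts completion with probability $1/(l+1)$, which balances the expected costs of the two operations.

\begin{algorithm}[ht]
\small
\caption{Testing a threshold by random augmentation.}
\label{alg:test}
\KwIn{The CL sets $Y_1,\dots,Y_l$, the integer $k$ and a threshold $\eta$.}
\KwOut{An $\eta$-cover, or the answer ``$\eta<D^*$''.}
\lIf{$\eta<\rho$}{return ``$\eta<D^*$''}
Set $C\leftarrow\emptyset$\;
\While{$|C|\le k$}{
  Draw $i$ uniformly from $\{0,1,\dots,l\}$\;
  \eIf{$i\ge1$}{
    Set $C\leftarrow\Aug_\eta(Y_i,C)$\;
  }{
    Compute $\df_\eta(C)$\;
    \lIf{$|C|+\df_\eta(C)\le k$}{return the completion of $C$ at $\eta$}
  }
}
Return ``$\eta<D^*$''\;
\end{algorithm}

\subsection{Correctness of Alg.~\ref{alg:test}}

\begin{thm}\label{thm:test}
The output of Alg.~\ref{alg:test} is always correct. In particular, it is an $\eta$-cover whenever $\eta\ge D^*$. In expectation, the algorithm takes $\Ot(Nk)$ time and makes at most $2NkH_{k+1}$ distance evaluations, where $H_g=\sum_{i=1}^g1/i$.
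\end{thm}

Correctness rests on three lemmas. The runtime is analyzed in Subsec.~\ref{subsec:runtime}.

\begin{lem}\label{lem:sep}
If $C$ is $\eta$-separated and $|C|>k$, then $\eta<D^*$.
\end{lem}
\begin{proof}
In a feasible clustering attaining $D^*$, two distinct atoms $A,B\in C$ share a cluster. They lie in no common CL set, so $\eta<\max\{\delta(A,B),\delta(B,A)\}\le D^*$.
\end{proof}

\begin{lem}\label{lem:aug}
We have $|\Aug_\eta(Y,C)|=|C|+\df_\eta(Y,C)$. If $C$ is $\eta'$-separated for some $\eta'\le\eta$, then so is $\Aug_\eta(Y,C)$.
\end{lem}
\begin{proof}
By construction, $C'$ is the set of neighbors of $Y'$. There is no augmenting path, so every atom of $C'$ is matched. The matching therefore pairs $C'$ with the matched atoms of $Y'$, and $|Y'|-|C'|=\df_\eta(Y,C)$. Since $Y'\cap C=\emptyset$, the first claim follows.

For the second claim, pairs inside $C\setminus C'$ satisfy Def.~\ref{def:sep} by assumption, and pairs inside $Y'$ lie in $Y$. Let $A\in Y'$ and $B\in C\setminus C'$. If $B\in Y$, then both atoms lie in $Y$. Otherwise $B$ is a vertex of $G_\eta(Y,C)$ that is not adjacent to $A$, so $\delta(A,B)>\eta\ge\eta'$.
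\end{proof}

\begin{lem}\label{lem:complete}
If $\eta\ge\rho$ and $|C|+\df_\eta(C)\le k$, then the completion $C^+$ of $C$ at $\eta$ is an $\eta$-cover.
\end{lem}
\begin{proof}
At most $\df_\eta(C)$ atoms are added, so $|C^+|\le k$. For each $Y$, the matching $M_Y$ matches all of $Y\setminus C^+$ into $C\setminus Y\subseteq C^+\setminus Y$. Hence $\df_\eta(Y,C^+)=0$.
\end{proof}

By Lem.~\ref{lem:aug}, the set $C$ is $\eta$-separated throughout Alg.~\ref{alg:test}. The three return statements are thus justified by~\eqref{eq:bounds}, Lem.~\ref{lem:complete} and Lem.~\ref{lem:sep}, respectively. The completion itself need not be separated, so it may place several centers in one optimal cluster. This freedom is what allows the algorithm to stop early.

\subsection{Runtime Analysis}
\label{subsec:runtime}

As in~\cite{guo}, we use the theorem of van den Brand et al.~\cite{brand}: a maximum matching of a bipartite graph with $v$ vertices and $m$ edges can be found with high probability in time $(m+v^{3/2})\log^{O(1)}v$. We first prune the graph, so that small CL sets are cheap.

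\begin{lem}\label{lem:match}
In a bipartite graph with $y\le k$ left vertices and at most $k$ right vertices, a maximum matching can be found, without error, in expected time $\Ot(yk)$. Consequently, for $|C|\le k$, both $\df_\eta(Y,C)$ and $\Aug_\eta(Y,C)$ can be computed with at most $n_Yk$ distance evaluations and in expected time $\Ot(n_Yk)$.
\end{lem}
\begin{proof}
At each left vertex of degree more than $y$, keep only $y$ edges. This preserves the size of a maximum matching. Indeed, a left vertex matched by a deleted edge has $y$ remaining neighbors, of which at most $y-1$ are matched, so it can be rematched.

After isolated vertices are deleted, we have $m\le y^2\le yk$ and $v\le2\min\{k,y^2\}$. Hence $v^{3/2}=v\cdot v^{1/2}=O(ky)$, and the algorithm of~\cite{brand} takes $\Ot(yk)$ time. In time $O(yk)$ we check that its output is a matching with no augmenting path in the original graph, and we repeat if the check fails. The expected number of attempts is $O(1)$.

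For the second claim, building $G_\eta(Y,C)$ takes at most $n_Yk$ evaluations, and $|Y\setminus C|\le\min\{n_Y,k\}$. The search for an augmenting path in $G_\eta(Y,C)$ also produces $Y'$ and $C'$.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem:iterations}
The number $T$ of iterations of Alg.~\ref{alg:test} satisfies $\mathbb{E}[T]\le(l+1)H_{k+1}$.
\end{lem}
\begin{proof}
While the algorithm runs, let $g=k+1-|C|\ge1$ and $\Phi=H_g$. Let $\Phi=0=H_0$ once it has returned or $|C|>k$. By Lem.~\ref{lem:aug}, $\Phi$ never increases. We claim that, conditioned on the past, each iteration decreases $\Phi$ by at least $1/(l+1)$ in expectation. There are two cases.
\begin{enumerate}
\item[(1)] $\df_\eta(C)\le g-1$. With probability $1/(l+1)$ we draw $i=0$. The algorithm then returns, and $\Phi$ drops by $H_g\ge1$.
\item[(2)] $\df_\eta(C)\ge g$. Put $x_i=\min\{g,\df_\eta(Y_i,C)\}$. Then $\sum_{i=1}^lx_i\ge g$, because either some $x_i$ equals $g$ or the sum equals $\df_\eta(C)$. By Lem.~\ref{lem:aug}, drawing $i\ge1$ decreases $\Phi$ by $H_g-H_{g-x_i}\ge x_i/g$. The expected decrease is thus at least
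\[
\frac1{l+1}\sum_{i=1}^l\frac{x_i}{g}\ge\frac1{l+1}.
\]
\end{enumerate}
Let $\Phi_j$ be the potential after $j$ iterations, with $\Phi_j=0$ for $j\ge T$. The claim gives $\mathbb{E}[\Phi_{j-1}-\Phi_j]\ge\Pr[T\ge j]/(l+1)$. Summing over $j\ge1$ yields $H_{k+1}\ge\mathbb{E}[T]/(l+1)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:test}]
Only the cost remains. By Lem.~\ref{lem:match}, an iteration makes at most $n_{Y_i}k$ evaluations if $i\ge1$, and at most $Nk$ if $i=0$. Conditioned on the past, it therefore makes at most $2Nk/(l+1)$ evaluations in expectation. The event $T\ge j$ is determined before iteration $j$, so the expected total is at most
\[
\sum_{j\ge1}\Pr[T\ge j]\cdot\frac{2Nk}{l+1}\le2NkH_{k+1}.
\]
The same computation with the time bounds of Lem.~\ref{lem:match} gives expected time $\Ot(Nk)$.
\end{proof}

The algorithm of~\cite{brand} is needed only for large CL sets. The Hopcroft--Karp algorithm~\cite{hk} takes $O(y^{5/2})$ time on the pruned graph. With it, Alg.~\ref{alg:test} runs in expected time $O(N(k+s^{3/2})\log k)$, where $s=\max_Y|Y|$. This is $O(Nk\log k)$ for $s\le k^{2/3}$.

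\section{Assignment for Disjoint and Intersecting CL Sets}
\label{sec:assign}

An $\eta$-cover assigns each CL set to centers on its own. We now make these assignments agree. When the shared atoms of a set already occupy some centers, its other atoms make room by moving to nearby centers. The key point is that the displacement does not accumulate from one CL set to the next.

\begin{thm}\label{thm:assign}
Let $\cY$ be $q$-acyclic. Given an $\eta$-cover $C$, a feasible clustering of radius at most $(2q+1)\eta$ can be computed with $O(Nk)$ distance evaluations and in expected time $\Ot(Nk)$.
\end{thm}
\begin{proof}
For each $i$, define $m_i:Y_i\to C$ as the identity on $Y_i\cap C$ and by a maximum matching of $G_\eta(Y_i,C)$ on $Y_i\setminus C$. The matching takes values in $C\setminus Y_i$, so $m_i$ is injective. Since $\eta\ge\rho$, we have $\delta(A,m_i(A))\le\eta$ for all $A\in Y_i$.

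Let $F$ be the graph on $C$ that joins $B$ and $B'$ iff $d(a(B),a(B'))\le2\eta$. For each atom $A$, the set $\{B\in C:\delta(A,B)\le\eta\}$ is nonempty, and by the triangle inequality it is a clique of $F$. Let $K(A)$ be the vertex set of the component of $F$ containing this clique. Then $m_i(A)\in K(A)$ whenever $A\in Y_i$.

We process $Y_1,\dots,Y_l$ in order and build a map $\varphi$ from atoms to $C$. We maintain that $\varphi$ is injective on each processed CL set, and that every assigned atom $A$ satisfies
\begin{equation}\label{eq:inv}
\varphi(A)\in K(A)\quad\text{and}\quad\delta(A,\varphi(A))\le(2q+1)\eta .
\end{equation}
When we reach $Y_i$, its assigned atoms are those of $S_i$, where $S_1=\emptyset$. The map $\varphi$ is injective on $S_i$, because $S_i$ is empty or lies in one processed set. Form the bipartite graph that joins $A\in Y_i\setminus S_i$ to $B\in C\setminus\varphi(S_i)$ iff $B\in K(A)$ and $\delta(A,B)\le(2q+1)\eta$. A matching that covers $Y_i\setminus S_i$ extends $\varphi$ as required, so we verify Hall's condition~\cite{hall}.

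Atoms with different components have disjoint neighborhoods. It thus suffices to consider a nonempty $U\subseteq Y_i\setminus S_i$ whose atoms all have the same component $K$. Let $W\subseteq K$ consist of the vertices within $q$ edges of $m_i(U)$ in $F$. Each $B\in W$ satisfies $\delta(A,B)\le\eta+2q\eta$ for some $A\in U$. Hence every vertex of $W\setminus\varphi(S_i)$ is a neighbor of $U$. There are two cases.
\begin{enumerate}
\item[(1)] $W\ne K$. Since $K$ is connected, each of the first $q$ breadth-first layers around $m_i(U)$ is nonempty. So $|W|\ge|U|+q$, and $|W\setminus\varphi(S_i)|\ge|U|$.
\item[(2)] $W=K$. Let $S=\{A\in S_i:K(A)=K\}$. By~\eqref{eq:inv}, $\varphi(S_i)\cap K=\varphi(S)$. The map $m_i$ sends the disjoint union $U\cup S$ injectively into $K$. So $|W\setminus\varphi(S_i)|=|K|-|S|\ge|U|$.
\end{enumerate}
Thus $\varphi$ extends to all atoms. Setting $\sigma(p)=a(\varphi(A))$ for $p\in A$ gives a feasible clustering, and~\eqref{eq:inv} bounds its radius.

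Building $F$ costs $O(k^2)=O(Nk)$. By Lem.~\ref{lem:match}, the step for $Y_i$ takes at most $n_{Y_i}k$ evaluations and expected time $\Ot(n_{Y_i}k)$.
\end{proof}

For $q=0$ we may take $\varphi=m_i$ on each $Y_i$, and then every center belongs to its own cluster. The problem does not require this property. If it is wanted for $q\ge1$, we can move each center to a point of its cluster, which at most doubles the radius.

\section{Whole Algorithm for ML/CL $k$-Center}
\label{sec:whole}

By Thm.~\ref{thm:assign} and~\eqref{eq:bounds}, it remains to find an $\eta$-cover with $\eta\le D^*$, or nearly so, without knowing $D^*$. We first use binary search on numerical values. We then give an exact search for real distances, and finally combine the results.

\subsection{Searching for the Threshold}

Alg.~\ref{alg:test} may succeed or fail at a threshold below $D^*$, so its answers need not be monotone. This does not harm binary search.

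\begin{lem}\label{lem:search}
Let $t_1\le\dots\le t_m$ be a list with constant-time access. Suppose that $t_m\ge D^*$ or that a $t_m$-cover is known. With $O(\log(m+1))$ calls to Alg.~\ref{alg:test}, we can find an entry $\eta$ and an $\eta$-cover such that every entry smaller than $\eta$ is smaller than $D^*$.
\end{lem}
\begin{proof}
If $t_m\ge D^*$, one call gives a $t_m$-cover. Maintain indices $i<j$, initially $0$ and $m$, such that a $t_j$-cover is known and either $i=0$ or $t_i<D^*$. A call at the middle index lets it replace $i$ or $j$, according to the answer. When $j=i+1$, return $\eta=t_j$.
\end{proof}

If the list contains every possible distance, it contains $D^*$, and so the result satisfies $\eta\le D^*$. For real distances we use two short lists.

\begin{lem}\label{lem:eps}
For $0<\epsilon\le1/2$, an $\eta$-cover with $\eta\le(1+\epsilon)D^*$ can be found in expected time $\Ot(Nk\log(1/\epsilon))$.
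\end{lem}
\begin{proof}
Ignoring the constraints, choose a set $Q$ of $k$ points by farthest-first traversal~\cite{gonzalez}, in time $O(nk)$. Let $\lambda=\max_{p\in P}d(p,Q)$. If $\lambda>0$, then $Q$ and a point farthest from $Q$ are $k+1$ points at pairwise distance at least $\lambda$. Hence $\lambda\le D^*$.

Write $D^*=d(p,p')$, and let $z,z'\in Q$ be nearest to $p,p'$, respectively. Then $|d(z,z')-D^*|\le2\lambda$. So the list of the $k^2$ values $d(z,z')+2\lambda$ with $z,z'\in Q$ has an entry in $[D^*,5D^*]$. After sorting it, Lem.~\ref{lem:search} gives an $\eta_1$-cover with $\eta_1\le5D^*$.

Let $m=\lceil5/\epsilon\rceil$, and apply Lem.~\ref{lem:search} to the implicit list $i\eta_1/m$, $0\le i\le m$. Its result is $\eta=0$ or satisfies $\eta-\eta_1/m<D^*$. In both cases $\eta\le(1+\epsilon)D^*$. We have made $O(\log(k/\epsilon))$ calls to Alg.~\ref{alg:test}.
\end{proof}

\subsection{Exact Search for Real Distances}

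Every threshold $\eta$ chosen in this subsection is a value of $d$. Let $\gamma>0$ be smaller than the difference between any two distinct values of $d$, and write $\eta^-=\eta-\gamma$. We never compute $\gamma$, since $\delta(A,B)\le\eta^-$ just means $\delta(A,B)<\eta$. By Lem.~\ref{lem:sep}, an $\eta^-$-separated set with more than $k$ atoms proves that $\eta\le D^*$.

Suppose that $\max_Y|Y|\le|C|\le k$. Then $|Y\setminus C|\le|C\setminus Y|$ for every $Y$, so all deficiencies vanish for large $\eta$. We may therefore define
\[
\tau(Y,C)=\min\{\eta\ge\rho:\df_\eta(Y,C)=0\},\qquad
\theta(C)=\min\{\eta\ge\rho:|C|+\df_\eta(C)\le k\}.
\]
Each of these equals $\rho$ or some $\delta(A,B)$ with $B\in C$, where $A\in Y$ in the case of $\tau$. By sorting, binary search and Lem.~\ref{lem:match}, they can be computed in expected time $\Ot(n_Yk)$ and $\Ot(Nk)$, respectively. Lem.~\ref{lem:complete} then provides a $\theta(C)$-cover.

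Alg.~\ref{alg:exact} works in rounds, one for each iteration of its while-loop. A round performs up to $\lceil\sqrt k\rceil$ tentative augmentations, and lowers the threshold as far as a sample of the CL sets suggests. It then uses Lem.~\ref{lem:search} to find where, if anywhere, the threshold became too low. With good probability, such an error occurs only when a few CL sets carry all the deficiency. One of those sets then gives a large augmentation.

\begin{algorithm}[ht]
\small
\caption{Exact threshold search.}
\label{alg:exact}
\KwIn{The CL sets $\cY$ and the integer $k$.}
\KwOut{An $\eta$-cover with $\eta\le D^*$.}
Set $b\leftarrow\lceil\sqrt k\rceil$, let $C$ be a largest CL set, set $u\leftarrow\theta(C)$, and store a $u$-cover\;
\While{$|C|\le k$ and $u>\rho$}{
  Set $(C_0,u_0)\leftarrow(C,u)$ and $m\leftarrow0$\;
  \Repeat{$u_m=\rho$ or $|C_m|>k$ or $|C_m|\ge|C|+b$}{
    Set $g_m\leftarrow k+1-|C_m|$ and $\pi_m\leftarrow\min\{1,\,b\ln(2b)/g_m\}$\;
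    Sample each CL set independently with probability $\pi_m$\;
    Let $\tau_m$ be the maximum of $\rho$ and the values $\tau(Y,C_m)$ of the sampled sets $Y$\;
    If $\tau_m>\rho$, set $C_{m+1}\leftarrow\Aug_{\tau_m^-}(Y,C_m)$ for a sampled $Y$ attaining $\tau_m$, and otherwise set $C_{m+1}\leftarrow C_m$\;
    Set $u_{m+1}\leftarrow\min\{u_m,\tau_m\}$ and $m\leftarrow m+1$\;
  }
  Apply Lem.~\ref{lem:search} to $u_m\le\dots\le u_0$, and store the resulting $\eta$-cover\;
  Let $j$ be the largest index with $u_j=\eta$\;
  \eIf{$j=m$}{
    Set $(C,u)\leftarrow(C_m,u_m)$\;
  }{
    Set $\theta\leftarrow\theta(C_j)$ and store a $\theta$-cover\;
    \lIf{$\theta\le\tau_j$}{return this $\theta$-cover}
    Choose $Y\in\cY$ that maximizes $\df_{\theta^-}(Y,C_j)$\;
    Set $(C,u)\leftarrow(\Aug_{\theta^-}(Y,C_j),\,\min\{u_j,\theta\})$\;
  }
}
Return the stored $u$-cover\;
\end{algorithm}

\begin{lem}\label{lem:exact}
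Alg.~\ref{alg:exact} returns an $\eta$-cover with $\eta\le D^*$, in expected time $\Ot(Nk^{3/2})$.
\end{lem}
\begin{proof}
\emph{Correctness.} We show that, between rounds, $C$ is $u^-$-separated, $|C|\ge\max_Y|Y|$, and a $u$-cover is stored. This holds initially, since a CL set is separated at every threshold.

Within a round, $u_{h+1}\le u_h$ and $u_{h+1}\le\tau_h$ for every $h<m$. By Lem.~\ref{lem:aug} and induction, each $C_h$ is $u_h^-$-separated and $|C_h|\ge|C|$. This proves the invariant when $j=m$. When $j<m$, it follows from one more application of Lem.~\ref{lem:aug}, with $\eta'=\min\{u_j,\theta\}^-$, because both a $u_j$-cover and a $\theta$-cover are stored.

When the while-loop ends, we have $u=\rho$ or $|C|>k$, and either condition gives $u\le D^*$. For the return inside the loop, note that $j<m$ implies $u_{j+1}<u_j$. Hence $\tau_j=u_{j+1}$, which is smaller than $D^*$ by Lem.~\ref{lem:search}. The returned cover thus has $\theta\le\tau_j<D^*$.

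\emph{Progress.} If $\tau_h>\rho$, the minimality of $\tau(Y,C_h)$ gives $\df_{\tau_h^-}(Y,C_h)\ge1$ for the chosen $Y$, so $|C_{h+1}|>|C_h|$. If $\tau_h=\rho$, the inner loop ends. Therefore $m\le b$.

Let $\mathcal{V}_h$ be the family of CL sets with positive deficiency with respect to $C_h$ at threshold $\theta(C_h)^-$. Call step $h$ \emph{unlucky} if $|\mathcal{V}_h|\ge g_h/b$ and no set of $\mathcal{V}_h$ is sampled. The family $\mathcal{V}_h$ is determined before the sample is drawn. So, conditioned on the past, the step is unlucky with probability $0$ if $\pi_h=1$, and with probability at most $e^{-\pi_hg_h/b}=1/(2b)$ otherwise. With probability at least $1/2$, a round has no unlucky step.

We claim that such a round is the last one or increases $|C|$ by at least $b$. For $j=m$, this follows from the stopping rule of the inner loop. Suppose that $j<m$ and the round does not return, so that $\theta^->\tau_j\ge\rho$. Every set sampled in step $j$ has deficiency $0$ at $\tau_j$, and hence at $\theta^-$. Thus no set of $\mathcal{V}_j$ was sampled, and since the step was not unlucky, $|\mathcal{V}_j|<g_j/b$. On the other hand, the minimality of $\theta$ gives $\df_{\theta^-}(C_j)\ge g_j$. Some CL set therefore has deficiency more than $b$, and Lem.~\ref{lem:aug} proves the claim.

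\emph{Runtime.} Define the \emph{level} of a round as $i=\lceil g_0/b\rceil$. Since $1\le g_0\le k$, we have $1\le i\le b$. Levels never increase, and by the claim the expected number of rounds at each level is at most $2$.

In a round of level $i$, every step $h<m$ has $g_h>g_0-b>(i-2)b$. For $i\ge3$, this gives $\pi_h\le\ln(2b)/(i-2)\le3\ln(2b)/i$. The final bound also holds for $i\le2$, where it exceeds $1$. A step thus takes expected time $\Ot(Nk/i)$ on the sampled sets, plus $O(N)$ for drawing the sample. The rest of the round takes expected time $\Ot(Nk)$ by Thm.~\ref{thm:test} and Lems.~\ref{lem:match} and~\ref{lem:search}. These bounds hold conditioned on the past, so the expected total is
\[
\sum_{i=1}^{b}\Ot\!\left(\frac{bNk}{i}+bN+Nk\right)=\Ot(bNk)=\Ot(Nk^{3/2}).\qedhere
\]
\end{proof}

\subsection{The Main Theorem and Its Optimality}

\begin{thm}\label{thm:main}
Consider an instance of ML/CL $k$-center whose CL sets are $q$-acyclic. There are randomized algorithms that always output a clustering with at most $k$ centers satisfying all ML and CL constraints, with the following guarantees.
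\begin{enumerate}
\item[(1)] Suppose that all distances lie in a known sorted list of $\Delta\ge2$ values with constant-time access, such as $0,1,\dots,\Delta-1$. Then the radius is at most $(4q+2)r^*$, the expected time is $\Ot(Nk\log\Delta)$, and the expected number of distance evaluations is $O(Nk\log k\log\Delta)$.
\item[(2)] For real distances and $0<\epsilon\le1/2$, the radius is at most $(1+\epsilon)(4q+2)r^*$ and the expected time is $\Ot(Nk\log(1/\epsilon))$.
\item[(3)] For real distances, the radius is at most $(4q+2)r^*$ and the expected time is $\Ot(Nk^{3/2})$.
\end{enumerate}
In particular, for disjoint CL sets and distances that are integers or floating-point numbers of $O(\log n)$ bits, a $2$-approximation is found in expected time $\Ot(nk)$.
\end{thm}
\begin{proof}
For (1), apply Lem.~\ref{lem:search} to the given list, and bound the cost of each call by Thm.~\ref{thm:test}. For (2) and (3), apply Lems.~\ref{lem:eps} and~\ref{lem:exact}. We obtain an $\eta$-cover with $\eta\le D^*$ in cases (1) and (3), and with $\eta\le(1+\epsilon)D^*$ in case (2). Thm.~\ref{thm:assign} turns it into a feasible clustering of radius at most $(2q+1)\eta$, and $D^*\le2r^*$ by~\eqref{eq:bounds}. The last statement is (1) with $q=0$, $N=n$ and $\Delta=n^{O(1)}$.
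\end{proof}

An $\Omega(nk)$ lower bound is known even for estimating the unconstrained optimum~\cite{bateni}. For completeness, we prove the easier version needed here, in which distances are small integers and the clustering must be output.

\begin{prop}[cf.~\cite{bateni}]\label{prop:lower}
Let $\alpha\ge1$ and $n>k\ge4$. An algorithm that outputs a feasible clustering of radius at most $\alpha r^*$ with probability at least $2/3$ makes at least $(n-k)k/48$ distance evaluations in expectation on some instance. This holds without constraints and with distances in $\{0,1,R\}$, where $R=\lfloor\alpha\rfloor+1$.
\end{prop}
\begin{proof}
Give $k$ fixed points the labels $1,\dots,k$, and give the other points independent uniform labels. Two distinct points are at distance $1$ if their labels agree, and at distance $R$ otherwise. This is a metric with $r^*=1$. The clusters of a successful output are exactly the label classes, so such an output reveals every label.

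Take a point $p$ with a random label, and fix the other labels and the random bits of the algorithm. Consider the run in which $p$ is reported to be at distance $R$ from every other point. Its first $\lfloor k/4\rfloor$ evaluations involving $p$ compare $p$ with at most $k/4$ labels. If $p$ has none of these labels and the true run involves $p$ in at most $k/4$ evaluations, then the two runs coincide. Their common output is correct for at most one label of $p$.

Hence the probability of succeeding with at most $k/4$ evaluations involving $p$ is at most $1/4+1/k\le1/2$. So $p$ is involved in more than $k/4$ evaluations with probability at least $1/6$. There are $n-k$ choices of $p$, and each evaluation involves at most two of them. The expected total is thus at least $(n-k)k/48$.
\end{proof}

\section{Conclusion}

We have shown that $k$-center with ML sets and disjoint CL sets admits the optimal ratio 2 in expected time $\Ot(nk)$ on $O(\log n)$-bit distances. This matches the lower bound for the unconstrained problem up to polylogarithmic factors. The improvement comes from choosing exchanges at random, and from stopping once the unused centers can absorb the remaining deficiency. The same center sets give ratio $4q+2$ when the CL sets intersect acyclically in at most $q$ atoms.

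\section*{Limitation and Future Work}

\descr{Precision and randomness.} For real distances of unbounded precision, our bound for ratio exactly 2 exceeds the lower bound by a factor of about $\sqrt k$. We do not know whether this factor can be removed, or whether $\Ot(nk)$ time is achievable deterministically.

\descr{Intersecting CL sets.} We do not claim that $4q+2$ is optimal for $q\ge1$. Already for forests of pairwise constraints, a gap remains between the hardness bound 2 and our ratio 6.

\descr{Experiments.} Our results are theoretical, and the algorithms have not been implemented. The Hopcroft--Karp variant of Alg.~\ref{alg:test} is the natural candidate for an empirical comparison with~\cite{guo,jia}.

\begin{thebibliography}{99}\small
\bibitem{gonzalez} T.~F. Gonzalez, ``Clustering to minimize the maximum intercluster distance,'' \emph{Theoretical Computer Science}, vol.~38, 1985.
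\bibitem{hs} D.~S. Hochbaum and D.~B. Shmoys, ``A best possible heuristic for the $k$-center problem,'' \emph{Mathematics of Operations Research}, vol.~10, 1985.
\bibitem{hn} W.-L. Hsu and G.~L. Nemhauser, ``Easy and hard bottleneck location problems,'' \emph{Discrete Applied Mathematics}, vol.~1, 1979.
\bibitem{bateni} M.~Bateni, H.~Esfandiari, H.~Fichtenberger, M.~Henzinger, R.~Jayaram, V.~Mirrokni, and A.~Wiese, ``Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries,'' in \emph{SODA}, 2023. arXiv:2303.11843.
\bibitem{wagstaff} K.~Wagstaff and C.~Cardie, ``Clustering with instance-level constraints,'' in \emph{ICML}, 2000.
\bibitem{guo} L.~Guo, C.~Jia, K.~Liao, Z.~Lu, and M.~Xue, ``Near-optimal algorithms for instance-level constrained $k$-center clustering,'' \emph{IEEE Transactions on Neural Networks and Learning Systems}, 2025. arXiv:2401.12533. Preliminary version in \emph{AAAI}, 2024, pp.~20709--20717.
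\bibitem{bfmy} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis, ``On the desirability of acyclic database schemes,'' \emph{Journal of the ACM}, vol.~30, 1983.
\bibitem{dr} I.~Davidson and S.~S. Ravi, ``The complexity of non-hierarchical clustering with instance and cluster level constraints,'' \emph{Data Mining and Knowledge Discovery}, vol.~14, 2007.
\bibitem{drs} I.~Davidson, S.~S. Ravi, and L.~Shamis, ``A SAT-based framework for efficient constrained clustering,'' in \emph{SDM}, 2010.
\bibitem{brubach} B.~Brubach, D.~Chakrabarti, J.~P. Dickerson, A.~Srinivasan, and L.~Tsepenekas, ``Fairness, semi-supervised learning, and more: A general framework for clustering with stochastic pairwise constraints,'' in \emph{AAAI}, 2021.
\bibitem{jia} C.~Jia, L.~Guo, K.~Liao, Z.~Lu, C.~Chen, and J.~Xue, ``Approximation algorithm for constrained $k$-center clustering: A local search approach,'' in \emph{AAAI}, 2026, pp.~36982--36990. arXiv:2601.11883.
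\bibitem{gj} D.~Goyal and R.~Jaiswal, ``Tight FPT approximation for constrained $k$-center and $k$-supplier,'' \emph{Theoretical Computer Science}, 2023.
\bibitem{lyz} J.~Li, K.~Yi, and Q.~Zhang, ``Clustering with diversity,'' in \emph{ICALP}, 2010. arXiv:1004.2968.
\bibitem{lazier} B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause, ``Lazier than lazy greedy,'' in \emph{AAAI}, 2015.
\bibitem{dyw} H.~Ding, H.~Yu, and Z.~Wang, ``Greedy strategy works for $k$-center clustering with outliers and coreset construction,'' in \emph{ESA}, 2019.
\bibitem{ks} S.~Khuller and Y.~J. Sussmann, ``The capacitated $k$-center problem,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~13, 2000.
\bibitem{brand} J.~van den Brand, Y.~T. Lee, D.~Nanongkai, R.~Peng, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang, ``Bipartite matching in nearly-linear time on moderately dense graphs,'' in \emph{FOCS}, 2020.
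\bibitem{hk} J.~E. Hopcroft and R.~M. Karp, ``An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs,'' \emph{SIAM Journal on Computing}, vol.~2, 1973.
\bibitem{hall} P.~Hall, ``On representatives of subsets,'' \emph{Journal of the London Mathematical Society}, vol.~10, 1935.
\end{thebibliography}

\end{document}
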